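# Stratified Reuse of Common Random Numbers Improves the Large Deviations Rate of Simulation Allocation

Claude

*Autonomous unpublished manuscript*

We study the selection of the largest of $k$ means when designs are simulated on common random number streams and the sample sizes are fixed in advance. Xiong, Juneja and Fu found the decay rate of the probability of false selection when each design uses an initial segment of the streams. We keep the sample sizes and the sample-mean rule, but choose which streams to reuse by stratifying on outputs already observed. The scheme needs no knowledge of the output law. For light-tailed outputs and positive limiting proportions, its rate is at least theirs. Under an interior condition on the moment generating function, we identify the rate exactly and prove that no nested scheme with unbiased sample means does better, whatever consistent selection rule it uses. If all exponential moments are finite and every inferior design can beat the best one in a single replication, the optimized rate is at most $k$ times theirs, and positively correlated Gaussian examples approach the factor $k$. We also remove the non-lattice and no-tie hypotheses from their bound on the convergence rate of optimal allocations.

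---

## 1. Introduction

A simulation comparison of several designs usually ends with the choice of the largest sample mean. For light-tailed outputs, the probability of a false selection decays exponentially in the computing budget. The exponent depends on how the budget is divided and on how the designs share random numbers.

Chen et al. (2000) treated the division of the budget for independent Gaussian outputs, and Glynn and Juneja (2004) found the best exponent for general independent outputs. Fu et al. (2007) allowed correlated Gaussian outputs. Xiong, Juneja and Fu (henceforth XJF) allowed general dependent outputs. Their main result gives the exponent $R(p)$ as a function of the sampling proportions $p$. They maximize it and bound the distance between the maximizer and the finite-budget optimum. Later work on independent outputs includes finite-budget expansions (Shi, Peng and Tuffin 2024) and limits on what adaptive allocation can achieve (Degenne 2023, Goldberger 2026, Li and Wan 2026). Görder and Kolonko (2019) and Pearce, Poloczek and Branke (2022) give Bayesian procedures for common random numbers under Gaussian models. We know of no later improvement of the XJF exponent for general dependent outputs and prescribed sample sizes.

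In XJF, a design with fewer replications uses the first few streams of a design with more. Those streams may be unrepresentative of the rest, and this is one way for a false selection to occur. It can be prevented without further simulation, by reusing a subset on which the observed outputs have nearly the same empirical distribution as on the whole set.

This device is two-phase stratified sampling (Neyman 1938), and we round the stratum sizes as in Madow (1949). The weighted relative entropy that appears below, and its duality with iterated exponential integrals, were studied by Asadi and Abbe (2020). The closest probabilistic result is that of Camilli, Contucci and Mingione (2025), who obtain such an entropy as the rate function of a hierarchical multinomial process whose population is rescaled between levels. We claim no novelty for the device or the functional. Our contributions are the following.

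- For light-tailed outputs and positive $p$, stratified reuse has an exponent of at least $\Gamma(p)\ge R(p)$. It equals $\Gamma(p)$ under an interior condition (Theorem 1). The main theorem of XJF is the case of a single stratum.

- Under that condition, and with strata that become arbitrarily fine, $\Gamma(p)$ is the largest exponent of any consistent procedure based on a nested scheme with unbiased sample means (Theorem 2). This class contains the procedure of XJF. Keeping their streams and changing only the selection rule cannot attain $\Gamma(p)$ for all laws (Example 3).

- Suppose that all exponential moments are finite and each inferior design can beat the best in one replication. Then the optimized exponents satisfy $R^*\le\Gamma^*\le kR^*$, and $k$ is the best constant (Theorem 3). Finite-budget optimal allocations approach the maximizers of $\Gamma$ (Theorem 4). We bound the speed for finite-valued outputs when the maximizers are positive (Theorem 5).

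- The convergence-rate theorem of XJF for their own scheme holds without their non-lattice and no-tie hypotheses, and for any polynomial order of growth of their objective (Theorem 6).

As in XJF, the optimal proportions depend on the unknown law, and we do not analyze their estimation. We make no optimality claim against non-nested schemes or data-dependent sample sizes. The number of strata can be exponential in $k$, so the full gain may require a large budget.

Section 2 defines the scheme and finds its rate function. Section 3 proves optimality and measures the gain. Section 4 treats finite-budget allocations, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Problem Formulation & Rate Function Identification

Let $J=(J_1,\dots,J_k)$ have law $P$ and means $\mu_1>\max_{i\ge2}\mu_i$. Streams $j=1,2,\dots$ carry independent copies of $J$. Running design $i$ on stream $j$ costs one replication and reveals coordinate $i$ of that copy. An allocation consists of positive integers $n_1,\dots,n_k$ with sum $n$, and we identify it with $p(n)=(n_i/n)_{i\le k}$. A vector is called positive if all its entries are.

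List the designs in order of nonincreasing $n_i$, breaking ties by index. Write $N_l$ for the sample size and $X_l$ for the output of the $l$th design in the list. Put $X_{\le l}=(X_1,\dots,X_l)$.

**Definition 1.** *A nested scheme observes $X_l$, at stage $l$, on a set $S_l$ of $N_l$ streams. Here $S_1=\{1,\dots,N_1\}$, and $S_{l+1}\subseteq S_l$ is chosen using the outputs of stages $1,\dots,l$ and auxiliary randomness. The prefix scheme, used by XJF, takes $S_l=\{1,\dots,N_l\}$.*

With $\bar J_i$ the sample mean of design $i$, put
$$Z_i=\bar J_i-\bar J_1,\qquad P(FS)=P\Big(\max_{i\ge2}Z_i\ge0\Big).$$

Fix Borel maps $q_n$ on $\mathbb R$, called *labels*, that take $m_n$ values. We require that the partition induced by $q_{n+1}$ refine that of $q_n$, and that $m_n^k\log n=o(n)$. The labels are *complete* if together they generate the Borel sets. For example, cut the line at the multiples of $2^{-s}$ in $[-s,s]$, with $s=\lceil\log\log(n+2)\rceil$.

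**Definition 2.** *After stage $l<k$, the stratified scheme divides $S_l$ into cells according to $(q_n(X_1),\dots,q_n(X_l))$. Let the cell sizes, in a fixed order, be $c_1,c_2,\dots$. Let $r=N_{l+1}/N_l$, and draw a new uniform variable $\omega$ on $[0,1)$. From cell $h$ retain*
$$M_h=\lfloor\omega+r(c_1+\dots+c_h)\rfloor-\lfloor\omega+r(c_1+\dots+c_{h-1})\rfloor$$
*streams, uniformly at random and independently across cells. The retained streams form $S_{l+1}$.*

Given the cell sizes,
$$\sum_hM_h=N_{l+1},\qquad |M_h-rc_h|<1,\qquad EM_h=rc_h.\tag{1}$$
Each stream of $S_l$ is therefore retained with conditional probability $r$, and the sample means are unbiased. With constant labels, the sample means have the same joint law as under the prefix scheme.

### 2.1 Notation

**Assumption 1.** *$Ee^{\theta\cdot J}<\infty$ for all $\theta$ near the origin.*

Fix a positive vector $p$ and a design $i\ge2$. Order the designs so that their proportions are $a_1\ge\dots\ge a_k$, and set $a_{k+1}=0$ and $r_l=a_{l+1}/a_l$. Write $d=J_i-J_1=\sum_lb_lX_l$, where $b_l\in\{0,\pm1\}$, and put
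$$e_l(\lambda)=\exp\Big(\lambda\sum_{v\le l}\frac{b_vX_v}{a_v}\Big).$$
Summation by parts gives
$$\sum_l(a_l-a_{l+1})\log e_l=\lambda d.\tag{2}$$

Let $D_i$ be the interior of the set of $\lambda$ for which $Ee_l(\lambda)<\infty$ for every $l$ and every ordering compatible with $p$. Both orders are needed when $p_1=p_i$, because $p(n)$ may approach a tie from either side. By Assumption 1 and convexity, for $\lambda\in D_i$ the coefficient vectors in the $e_l(\lambda)$ are interior to the domain of the moment generating function of $J$.

The quantities of XJF are
$$\Lambda_i(\lambda)=\sum_l(a_l-a_{l+1})\log Ee_l(\lambda),\qquad R_i(p)=-\inf_{D_i}\Lambda_i,\qquad R(p)=\min_{i\ge2}R_i(p).$$

Let $\mathcal G_l$ be generated by all the labels $q_n(X_v)$, $n\ge1$, $v\le l$. Define, backwards in $l$,
$$V_k=E[e_k\mid\mathcal G_k],\qquad V_l=E[e_l\mid\mathcal G_l]^{1-r_l}\,E[V_{l+1}\mid\mathcal G_l]^{r_l},\tag{3}$$
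and set
$$\Psi_i(\lambda)=a_1\log EV_1(\lambda),\qquad\Gamma_i(p)=-\inf_{D_i}\Psi_i,\qquad\Gamma(p)=\min_{i\ge2}\Gamma_i(p).$$
Call $l$ a *block end* if $a_l>a_{l+1}$. At any other index, (3) is just a conditional expectation, so $\Psi_i$ does not depend on how ties are ordered. Constant labels give $\Psi_i=\Lambda_i$. Complete labels give $\mathcal G_l=\sigma(X_{\le l})$.

The next two assumptions refer to a given $p$. The first is the interior condition of XJF, read with our convention for ties.

**Assumption 2.** *For each $i\ge2$, $\Lambda_i'$ is positive somewhere in $D_i$.*

**Assumption 3.** *For each $i\ge2$, $\Psi_i'$ is positive somewhere in $D_i$.*

**Assumption 4.** *$Ee^{\theta\cdot J}<\infty$ for all $\theta$, and $P(J_i>J_1)>0$ for each $i\ge2$.*

By (4) below, Assumption 4 implies Assumptions 1–3 for all positive $p$ and all labels.

### 2.2 Determining the Rate Function $\Gamma(p)$

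**Lemma 1.** *Under Assumption 1, $\Psi_i$ is convex and continuously differentiable on $D_i$, with $\Psi_i(0)=0$ and $\Psi_i'(0)=\mu_i-\mu_1$. Moreover,*
$$a_1\log Ee^{\lambda d/a_1}\le\Psi_i(\lambda)\le\Lambda_i(\lambda).\tag{4}$$

**Proof:** Hölder's inequality gives
$$a_l\log EV_l\le(a_l-a_{l+1})\log Ee_l+a_{l+1}\log EV_{l+1},\qquad l<k.\tag{5}$$
Summing gives the upper bound in (4). For the lower bound, let $\hat V_k=e_k$ and $\hat V_l=e_l^{1-r_l}\hat V_{l+1}^{r_l}$. The conditional Hölder inequality gives $V_l\ge E[\hat V_l\mid\mathcal G_l]$ by induction, and $\hat V_1=e^{\lambda d/a_1}$ by (2).

Compute (3) with regular conditional distributions. Integrals and geometric means preserve log-convexity in $\lambda$. An integral of differentiable convex functions that is finite on an open interval is differentiable there, because difference quotients are monotone. By induction, each $V_l$ is almost surely log-convex and differentiable on $D_i$, and so is $EV_1$. A differentiable convex function has a continuous derivative. Finally, $\Psi_i\le\Lambda_i$ with equality at zero, so $\Psi_i'(0)=\Lambda_i'(0)=\mu_i-\mu_1$. □

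The next lemma is the main estimate. It is proved in the Appendix.

**Lemma 2.** *Under Assumption 1, let $p(n)\to p$ with $p$ positive. For the stratified scheme and every $\lambda\in D_i$,*
$$\frac1n\log Ee^{n\lambda Z_i}\to\Psi_i(\lambda).$$

**Theorem 1.** *Under Assumption 1, let $p(n)\to p$ with $p$ positive. The stratified scheme satisfies*
$$\liminf_{n\to\infty}-\frac1n\log P(FS)\ \ge\ \Gamma(p)\ \ge\ R(p).$$
*If Assumption 3 also holds, then $-n^{-1}\log P(FS)\to\Gamma(p)$.*

**Proof:** Since $\Psi_i'(0)<0$, the infimum of $\Psi_i$ may be taken over $\lambda\ge0$. The first assertion follows from Chernoff's bound, Lemma 2, a union bound over $i$, and (4).

The second is the usual Gärtner–Ellis argument (Dembo and Zeitouni 1998). Let $\lambda_0$ be the largest zero of $\Psi_i'$, and take $\lambda>\lambda_0$ in $D_i$. Under the law tilted by $e^{n\lambda Z_i}$, Lemmas 1 and 2 and Chernoff's bound show that $Z_i\to\Psi_i'(\lambda)>0$ in probability. Hence
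$$\liminf_n\frac1n\log P(Z_i>0)\ge\Psi_i(\lambda)-\lambda\Psi_i'(\lambda).$$
As $\lambda\downarrow\lambda_0$, the right side tends to $-\Gamma_i(p)$. □

We can say exactly when a comparison fails to improve. A pair $(J_1,J_i)$ is *quadrant dependent* if $P(J_1\le x,J_i\le y)-P(J_1\le x)P(J_i\le y)$ does not change sign.

**Proposition 1.** *Let the labels be complete, let Assumptions 1 and 2 hold, and let $\lambda_i$ be the zero of $\Lambda_i'$. Then $\Gamma_i(p)=R_i(p)$ if and only if $E[e_{l'}(\lambda_i)/e_l(\lambda_i)\mid X_{\le l}]$ is almost surely constant for all consecutive block ends $l<l'$. In particular, $\Gamma_i(p)>R_i(p)$ if $p_i\ne p_1$ and $(J_1,J_i)$ is quadrant dependent but not independent.*

**Proof:** The functions $\Psi_i\le\Lambda_i$ are convex and differentiable, so their infima agree exactly when $\Psi_i(\lambda_i)=\Lambda_i(\lambda_i)$. This requires equality in (5) at every block end $l<k$, which means that $E[V_{l+1}\mid X_{\le l}]$ is a constant multiple of $e_l$. Start from $V_k=e_k$ and work backwards. If $V_{l'}$ is a multiple of $e_{l'}$, then $E[V_{l+1}\mid X_{\le l}]$ is a multiple of $e_lE[e_{l'}/e_l\mid X_{\le l}]$. Equality at $l$ in turn makes $V_l$ a multiple of $e_l$. This proves the criterion.

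If $p_i\ne p_1$, let $Y$ be the less sampled of $J_1,J_i$, and let $Y'$ be the other. The criterion, applied to the block containing $Y$, gives $E[e^{tY}\mid Y']=Ee^{tY}$ for some $t\ne0$. Under quadrant dependence, the law of $Y$ given $Y'\le x$ is stochastically comparable with the law of $Y$. A strictly monotone function has the same mean under both laws, so they coincide. Thus $Y$ and $Y'$ are independent. □

## 3. Solving the Asymptotic Optimization Problem

From now on the labels of the stratified scheme are complete.

### 3.1 Transformation to an Entropy Problem

For a law $Q$ with $\mathrm{KL}(Q\|P)<\infty$, let $K_l(Q)$ be the relative entropy between the laws of $X_{\le l}$ under $Q$ and $P$, with $K_0=0$. Define
$$H_p(Q)=\sum_la_l\big(K_l(Q)-K_{l-1}(Q)\big)=\int_0^\infty\mathrm{KL}\big(Q_{A(t)}\,\|\,P_{A(t)}\big)\,dt,\tag{6}$$
where $A(t)=\{i:p_i>t\}$ and subscripts denote marginals. This is continuous, nondecreasing and homogeneous in $p\ge0$. It is linear on each cone on which the order of the coordinates is fixed.

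Let $\mathcal A_i$ be the set of compactly supported $Q$ with $\mathrm{KL}(Q\|P)<\infty$ and $E_Q(J_i-J_1)>0$.

**Lemma 3.** *Under Assumptions 1 and 3, for positive $p$,*
$$\Gamma_i(p)=\inf_{Q\in\mathcal A_i}H_p(Q).\tag{7}$$

**Proof:** Put $g_l=V_l/E[V_l\mid X_{<l}]$. Taking logarithms in (3), summing, and using (2), we obtain
$$\sum_la_l\log g_l(\lambda)=\lambda d-\Psi_i(\lambda).\tag{8}$$
For $Q\ll P$, let $f_l$ be the density of the conditional law of $X_l$ given $X_{<l}$ under $Q$, relative to that under $P$. Then $E_Q[g_l/f_l]\le1$, and
$$\sum_la_l\log(g_l/f_l)\le\sum_la_l(g_l/f_l-1).\tag{9}$$
The right side of (9) is $Q$-integrable with nonpositive mean. For $Q\in\mathcal A_i$ and $\lambda\ge0$, it follows that $H_p(Q)\ge\lambda E_Qd-\Psi_i(\lambda)\ge-\Psi_i(\lambda)$. This proves one inequality in (7).

For the other, let $Q^\lambda$ have density $\prod_lg_l(\lambda)$. Apply (9) with $f_l=g_l(\lambda)$ and with $g_l(\lambda')$ in place of $g_l$. By (8), its left side is $(\lambda'-\lambda)d-\Psi_i(\lambda')+\Psi_i(\lambda)$. Taking $\lambda'$ on both sides of $\lambda$ shows that $d$ is $Q^\lambda$-integrable, with mean $\Psi_i'(\lambda)$. The negative part of each $\log g_l$ is $Q^\lambda$-integrable, because $x\log x\ge-1/e$. So (8) shows that each $\log g_l$ is integrable and that
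$$H_p(Q^\lambda)=\lambda\Psi_i'(\lambda)-\Psi_i(\lambda).$$

Take $\lambda$ above the largest zero $\lambda_0$ of $\Psi_i'$, and condition $Q^\lambda$ on a large ball. The marginal densities converge as the ball grows, and they are eventually at most twice their limits. By dominated convergence, the mean of $d$ and all the $K_l$ converge. Hence the infimum in (7) is at most $H_p(Q^\lambda)$. Let $\lambda\downarrow\lambda_0$. □

**Definition 3.** *A nested scheme is unbiased if all its sample means are unbiased under every compactly supported law. A procedure is a nested scheme together with a selection rule, which may use all the observations, auxiliary randomness, and a description of $P$. It is consistent if, under every compactly supported law, the probability of choosing a design of non-maximal mean tends to zero.*

**Theorem 2.** *Let $p(n)\to p$ with $p$ positive, and let Assumptions 1 and 3 hold. Every consistent procedure with an unbiased nested scheme and allocations $p(n)$ satisfies*
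$$\limsup_{n\to\infty}-\frac1n\log P(\text{design 1 is not selected})\le\Gamma(p).$$
*The stratified scheme with the sample-mean rule is such a procedure, and it attains the bound.*

**Proof:** Fix $Q\in\mathcal A_i$. We first show that, for every $Q$-integrable $\varphi(X_{\le l})$,
$$E_Q\sum_{j\in S_l}\varphi(X_{\le l,j})=N_l\,E_Q\varphi(X_{\le l}).\tag{10}$$
If $\varphi$ is bounded and depends only on $X_{<l}$, change $Q$ by replacing $X_l$ with $\varphi(X_{<l})$. This does not affect the choice of $S_l$, so unbiasedness under the new law gives (10). Monotone convergence removes the boundedness. The general case follows by conditioning on the history before stage $l$.

The likelihood ratio of the observations and auxiliary randomness is
$$L_n=\prod_l\prod_{j\in S_l}f_l(X_{\le l,j}).$$
By (10), $E_Q\log L_n=nH_{p(n)}(Q)$. Let $B$ be the event that design 1 is not selected. The data-processing inequality, used as in Kaufmann, Cappé and Garivier (2016), gives
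$$Q(B)\log\frac1{P(B)}\le nH_{p(n)}(Q)+\log2.$$
Consistency gives $Q(B)\to1$. Divide by $n$, minimize over $Q$ and $i$, and apply Lemma 3.

The stratified scheme is unbiased by (1). Lemmas 1 and 2 apply to any two designs with different means, so Chernoff's bound shows that the sample-mean rule is consistent. Attainment follows from Theorem 1. □

Under Assumption 4, we use (7) to define $\Gamma$ for all $p\ge0$. It is finite, upper semicontinuous, nondecreasing and homogeneous. It is also concave on each order cone. Its maximization therefore splits into at most $k!$ concave programs. By contrast, XJF observe that $R_i$ can decrease when a sample size is increased.

Let $\Gamma^*$ be the maximum of $\Gamma$ over the closed simplex, and let $\mathcal M$ be the set of maximizers. Since $\Gamma((1-\epsilon)p+\epsilon p')\ge(1-\epsilon)\Gamma(p)$, the number $\Gamma^*$ is also the supremum over positive probability vectors. Let $R^*$ be the supremum of $R$ over those vectors.

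**Theorem 3.** *Under Assumption 4, $R^*\le\Gamma^*\le kR^*$.*

*(i) For every $k\ge2$, the constant $k$ cannot be reduced, even for nonsingular Gaussian laws with positive correlations.*

*(ii) Suppose that a positive vector $p^*$ attains $R^*$. If, for some $i$, $p_i^*\ne p_1^*$ and $(J_1,J_i)$ is quadrant dependent but not independent, then $\Gamma^*>R^*$.*

**Proof:** Let $I_i=-\inf_\lambda\log Ee^{\lambda d}$. By (4), $R_i(p)\le\Gamma_i(p)\le a_1I_i\le I_i$. Equal allocation has $R_i=I_i/k$, which proves the two inequalities. Part (i) is Example 2 below.

For (ii), Proposition 1 gives $\Gamma_i(p^*)>R^*$. Multiply $p_i^*$ by $1-\epsilon$ and renormalize to obtain $p'$. Then $\Gamma_i(p')\ge(1-\epsilon)\Gamma_i(p^*)>R^*$ for small $\epsilon$. For every other $i'\ge2$, the function $R_{i'}$ is homogeneous and depends only on $(p_1,p_{i'})$. Hence $\Gamma_{i'}(p')\ge R_{i'}(p^*)/(1-\epsilon p_i^*)>R^*$. □

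### 3.2 Examples

**Example 1.** Let $J$ be nonsingular Gaussian and put $\Delta_i=\mu_1-\mu_i$. Write $d=-\Delta_i+\sum_l\beta_l\xi_l$, where $\xi_l$ is the standardized residual of $X_l$ given $X_{<l}$. Identity (8) determines the conditional densities $g_k,\dots,g_1$ in turn. They are $g_l=\exp(t_l\xi_l-t_l^2/2)$ with $t_l=\lambda\beta_l/a_l$. Therefore
$$\Gamma_i(p)=\frac{\Delta_i^2}{2\sum_l\beta_l^2/a_l}.\tag{11}$$
This is the exponent of the regression estimator for nested normal samples (cf. Anderson 1957) when the covariance matrix is known. The stratified scheme attains it without knowing or estimating that matrix.

For comparison, let $\underline p$ and $\bar p$ be the smaller and larger of $p_1,p_i$, and let $Y$ be the less sampled of $J_1,J_i$. Then
$$R_i(p)=\frac{\Delta_i^2}{2v_i},\qquad v_i=\frac{\operatorname{Var}d}{\bar p}+\Big(\frac1{\underline p}-\frac1{\bar p}\Big)\operatorname{Var}Y.\tag{12}$$

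**Example 2.** Let $\xi_1,\dots,\xi_k$ be independent standard normal variables, let $0<\delta<1$, and set
$$J_1=\xi_1,\qquad J_i=2\xi_1-1+\delta\xi_i\quad(i\ge2).$$
Both variances in (12) are at least one, so $v_i\ge1/\underline p$ and $R^*\le1/(2k)$. Now take $p_1=1/(1+(k-1)\delta)$ and $p_i=\delta p_1$. Formula (11) gives
$$\Gamma^*\ge\frac1{2(1+\delta)(1+(k-1)\delta)}.$$
Thus $\Gamma^*/R^*\to k$ as $\delta\downarrow0$.

**Example 3.** This example shows that the choice of streams cannot be replaced by a better selection rule. Let $k=2$ and $p_1>p_2>0$, and let $J_1$ be uniform on $\{0,1\}$. When $J_1=0$, let $J_2=\pm1$ with equal probabilities. When $J_1=1$, let $J_2=1-T$ under $P^-$ and $J_2=1+T$ under $P^+$, where $T>0$. The two laws have different best designs. For either law, with the sign of $d$ chosen accordingly,
$$\Psi(\lambda)=p_1\log\Big(\tfrac12\cosh(\lambda/p_2)^{p_2/p_1}+\tfrac12e^{-\lambda T/p_1}\Big).$$
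Taking $\lambda=T^{-1/2}$ shows that the stratified exponent is at least $p_1\log2-o(1)$ under both laws as $T\to\infty$.

Under the prefix scheme, $J_1=0$ on all the shared streams with probability $2^{-n_2}$. On this event the observations have the same law under $P^-$ and $P^+$. The two error probabilities of any selection rule therefore sum to at least $2^{-n_2}$. Its lower exponent is at most $p_2\log2$ under one of the laws, even if the rule is designed for this pair.

## 4. Asymptotic Analysis

Let $\tilde p(n)$ minimize $P(FS)$ over allocations of budget $n$, for the scheme under discussion.

**Theorem 4.** *Under Assumption 4, the stratified scheme satisfies*
$$-\frac1n\log P_{\tilde p(n)}(FS)\to\Gamma^*,\qquad\operatorname{dist}(\tilde p(n),\mathcal M)\to0.$$

**Proof:** Theorem 1 shows that the lower limit of the first expression is at least $\Gamma^*$. Take a subsequence on which $\tilde p(n)\to p$ and the order of the stages is fixed. Some coordinates of $p$ may vanish.

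Fix $Q\in\mathcal A_i$. Under $Q$, the variables $Z_i$ are uniformly bounded and have the fixed positive mean $E_Qd$. Hence $Q(Z_i>0)\ge c>0$. We show in the Appendix that
$$n^{-1}\log L_n\to H_p(Q)\quad\text{in }Q\text{-probability}.\tag{13}$$
Changing measure gives $P(FS)\ge(c-o(1))e^{-n(H_p(Q)+\epsilon)}$ for every $\epsilon>0$. The upper limit along the subsequence is therefore at most $\Gamma(p)\le\Gamma^*$. Both assertions follow. □

Rates of convergence require $P(FS)$ up to a constant factor. The following estimate, of the type of Bahadur and Rao (1960), needs no non-lattice condition. It is proved in the Appendix.

**Lemma 4.** *Let $p(n)\to p$ with $p$ positive.*

*(a) For the prefix scheme, under Assumptions 1 and 2 at $p$, $P(FS)=\Theta(n^{-1/2}e^{-nR(p(n))})$.*

*(b) For the stratified scheme, under Assumption 4 and if $J$ takes finitely many values, $P(FS)=\Theta(n^{-1/2}e^{-n\Gamma(p(n))})$.*

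**Theorem 5.** *Let $J$ take finitely many values, let Assumption 4 hold, and suppose that every vector in $\mathcal M$ is positive. For the stratified scheme,*
$$P_{\tilde p(n)}(FS)=\Theta(n^{-1/2}e^{-n\Gamma^*}),\qquad\Gamma^*-\Gamma(\tilde p(n))=O(1/n).$$
*If $\Gamma^*-\Gamma(p)\ge c\operatorname{dist}(p,\mathcal M)^\alpha$ near $\mathcal M$ in the simplex, for some $c,\alpha>0$, then $\operatorname{dist}(\tilde p(n),\mathcal M)=O(n^{-1/\alpha})$.*

**Proof:** Round a vector of $\mathcal M$ to an allocation $p^*(n)$, with error $O(1/n)$. Monotonicity and homogeneity give $\Gamma(p^*(n))\ge\Gamma^*-O(1/n)$. By Theorem 4, Lemma 4(b) applies along every convergent subsequence of $\tilde p(n)$, and hence along the whole sequence. The inequality $P_{\tilde p(n)}(FS)\le P_{p^*(n)}(FS)$ now gives $\Gamma(\tilde p(n))\ge\Gamma^*-O(1/n)$. All three assertions follow. □

We return to the prefix scheme. Write $R_i(p_1,p_i)$ for $R_i(p)$, and put
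$$\rho_i(z)=\inf\{x>0:R_i(1,x)\ge z\},\qquad F(z)=\frac{1+\sum_{i\ge2}\rho_i(z)}z.$$
Under the assumptions of XJF, $F$ is their single-variable objective. Their Theorem 5 asserts that $\tilde p(n)$ converges to the maximizer of $R$, which is tacitly taken to be unique. Their Theorem 6 gives the rate $O(1/n)$ when no relevant one-sided derivative of $F$ vanishes at the optimum $z^*$. Otherwise it gives $O(n^{-1/2})$, provided that $F''(z^*\pm)\ne0$. It requires $J_1$, $J_i$ and $J_i-J_1$ to be non-lattice, and $z^*=R_i(1,1)$ for at most one $i$. Its two cases are $\alpha=1$ and $\alpha=2$ in the next theorem, which needs neither requirement.

**Theorem 6.** *For the prefix scheme, suppose that $\tilde p(n)\to p^*$, where $p^*$ is a positive maximizer of $R$ at which Assumptions 1 and 2 hold. Put $z^*=R^*/p_1^*$. If $F(z)-F(z^*)\ge c|z-z^*|^\alpha$ near $z^*$, for some $c>0$ and $\alpha\ge1$, then*
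$$|\tilde p(n)-p^*|=O(n^{-1/\alpha}).$$

**Proof:** Let $\lambda_i$ minimize $\Lambda_i$ at $p^*$. Near $p^*$ we have $R_i(p)\ge-\Lambda_i(\lambda_i;p)$, and the right side is Lipschitz in $p$. Rounding $p^*$ thus costs $O(1/n)$ in $R$. As in the previous proof, Lemma 4(a) gives $R^*-R(\tilde p(n))=O(1/n)$.

For a positive probability vector $p$, put $x_i=p_i/p_1$ and $z=R(p)/p_1$. Homogeneity gives $x_i\ge\rho_i(z)$ and
$$\frac1{R(p)}=F(z)+\frac1z\sum_{i\ge2}\big(x_i-\rho_i(z)\big).\tag{14}$$
Also $F\ge1/R^*$ everywhere, as one sees by taking $x_i$ close to $\rho_i(z)$ with $R_i(1,x_i)\ge z$. Applying (14) at $p^*$ gives $F(z^*)=1/R^*$ and $x_i^*=\rho_i(z^*)$.

At $\tilde p(n)$ we have $z\to z^*$. By (14), the nonnegative quantities $F(z)-F(z^*)$ and $x_i-\rho_i(z)$ are all $O(1/n)$. Hence $|z-z^*|=O(n^{-1/\alpha})$. Since every $\rho_i$ is nondecreasing,
$$\sum_{i\ge2}|\rho_i(z)-\rho_i(z^*)|=|zF(z)-z^*F(z^*)|=O(n^{-1/\alpha}).$$
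So $x_i-x_i^*=O(n^{-1/\alpha})$ for all $i$, which proves the theorem. □

## 5. Conclusions

With unequal sample sizes, the large deviations rate under common random numbers depends on which streams are reused. Under the stated moment and interior conditions, proportional stratification is optimal among consistent procedures with unbiased nested schemes. One scheme achieves this for all such output laws, and it can multiply the best rate of XJF by a factor arbitrarily close to the number of designs. We have not determined the optimal rate for non-nested or biased schemes, or the speed of convergence of optimal stratified allocations for continuous outputs.

## Appendix

**Proof of Lemma 2:** By passing to subsequences, assume that the order of the stages is fixed. This order is compatible with $p$. Define $e_l^n$ as $e_l$, with $N_v/n$ in place of $a_v$. Let $\mathcal G_l^n$ be generated by $q_n(X_1),\dots,q_n(X_l)$, and put $U_l=E[e_l^n\mid\mathcal G_l^n]$. For $0\le\eta\le1$, define $W_k^\eta=U_k$ and, with $r=N_{l+1}/N_l$,
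$$B_l^\eta=E[W_{l+1}^\eta\mid\mathcal G_l^n],\qquad W_l^\eta=(U_l+\eta B_l^\eta)^{1-r}(B_l^\eta+\eta U_l)^r.$$
We claim that, for $0<\eta\le1$ and all large $n$,
$$(EW_1^0)^{N_1}\le Ee^{n\lambda Z_i}\le\eta^{-km_n^k}(EW_1^\eta)^{N_1}.\tag{15}$$

Let $\mathcal H_l$ be generated by the labels seen in stages $1,\dots,l$ and the randomness used to choose $S_2,\dots,S_l$. Once that randomness is fixed, specifying the observed labels imposes a separate condition on each stream. Given $\mathcal H_l$, the output vectors of the streams are therefore independent, each with law $P$ conditioned on its own observed labels. The same holds after we also condition on the choice of $S_{l+1}$.

Set $S_{k+1}=\emptyset$, and let an argument $j$ denote evaluation on stream $j$. Then
$$e^{n\lambda Z_i}=\prod_l\prod_{j\in S_l\setminus S_{l+1}}e_l^n(j).$$
Conditioning on $\mathcal H_k$ gives $Ee^{n\lambda Z_i}=ET_1$, where
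$$T_l=\prod_{v\ge l}\ \prod_{j\in S_v\setminus S_{v+1}}U_v(j).$$
We prove by backward induction that
$$\prod_{j\in S_l}W_l^0(j)\le E[T_l\mid\mathcal H_l]\le\eta^{-(k-l)m_n^k}\prod_{j\in S_l}W_l^\eta(j).\tag{16}$$
For $l=k$ this is an equality. Assume it for $l+1$, and integrate out the labels of stage $l+1$. A cell of $S_l$ with $c$ streams, of which $M$ are retained, then contributes the factor $U_l^{c-M}(B_l^\eta)^M$ to the upper bound. By (1),
$$U_l^{c-M}(B_l^\eta)^M\le(W_l^\eta)^c\left(\frac{B_l^\eta+\eta U_l}{U_l+\eta B_l^\eta}\right)^{M-rc}\le\eta^{-1}(W_l^\eta)^c,$$
because the ratio lies in $[\eta,1/\eta]$. There are at most $m_n^k$ cells, which gives the upper bound in (16).

For the lower bound, the product over cells of $U_l^{c-M}(B_l^0)^M$ is the exponential of an affine function of the retained numbers. Jensen's inequality and $EM=rc$ show that its conditional mean is at least $\prod_{j\in S_l}W_l^0(j)$. This proves (16), and the case $l=1$ gives (15).

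Now take $\eta=0$ or $\eta=1/n$. Since $\lambda\in D_i$, we have $e_l^n\to e_l$ in $L^1$. We use two facts.

1. If $Y_n\to Y$ in $L^1$, then $E[Y_n\mid\mathcal G_l^n]\to E[Y\mid\mathcal G_l]$ in $L^1$, by contraction and martingale convergence.
2. If positive variables $A_n,B_n$ converge in $L^1$ to positive limits and $t_n\to t$ in $[0,1]$, then $A_n^{1-t_n}B_n^{t_n}$ converges in $L^1$. Indeed, it converges in probability and is bounded by $A_n+B_n$.

Backward induction gives $W_l^\eta\to V_l$ in $L^1$. Since $m_n^k\log n=o(n)$, the lemma follows from (15). □

**Proof of (13):** Let $\nu_l$ be the empirical law of $X_{\le l}$ on $S_l$, so that $\log L_n=\sum_lN_l\langle\nu_l,\log f_l\rangle$. By (10), a stage with $a_l=0$ contributes $o(n)$ in $L^1(Q)$. For the other stages, it suffices to show that $\langle\nu_l,\varphi\rangle\to E_Q\varphi$ in probability for integrable $\varphi$. By (10) again, we may assume that $\varphi$ is bounded.

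The case $l=1$ is the law of large numbers. For $l>1$, put $\bar\varphi=E_Q[\varphi\mid X_{<l}]$. Given the earlier outputs and $S_l$, the variable $\langle\nu_l,\varphi\rangle$ has variance $O(1/n)$, and its mean is the average of $\bar\varphi$ over $S_l$. Now condition only on the earlier stages and the retained numbers $M_h$. By (1), that average has mean $\langle\nu_{l-1},\bar\varphi\rangle+O(m_n^k/n)$. Its variance is $O(1/n)$, because the cells are sampled independently and without replacement. Induction completes the proof. □

**Proof of Lemma 4:** It suffices to estimate each $P(Z_i\ge0)$ along subsequences with a fixed order of the stages. Let $\lambda_n$ minimize $\Lambda_i$ in case (a), or $\Psi_i$ in case (b), at $p(n)$. Let $\gamma_n$ be minus the minimum. We shall show that $\lambda_n$ stays in a compact subset of $(0,\infty)$, and find laws $Q_n$ such that
$$P(Z_i\ge0)=\Theta(1)\,e^{-n\gamma_n}E_{Q_n}\big[e^{-\lambda_nnZ_i};\,Z_i\ge0\big].\tag{17}$$
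We shall also show that, for some $w,c,C>0$ and all large $n$,
$$\sup_uQ_n\big(u\le nZ_i<u+w\big)\le\frac C{\sqrt n},\qquad Q_n\big(0\le nZ_i<w\big)\ge\frac c{\sqrt n}.\tag{18}$$
Summing over consecutive intervals then shows that the expectation in (17) is $\Theta(n^{-1/2})$, as required.

*Case (a).* The second derivative of $\Lambda_i$ is a weighted sum of variances under equivalent laws, so it vanishes everywhere or nowhere. Assumption 2 excludes the first possibility. Hence $\lambda_n$ converges to the positive minimizer at $p$, and the second derivatives converge to a positive number.

Tilting by $e^{n\lambda_nZ_i}$ gives (17). Under the tilted law, $nZ_i$ has mean zero and variance $\Theta(n)$. It is a sum of at most $n$ independent terms with uniformly bounded third absolute moments. By the Berry–Esseen theorem, its distribution function is uniformly within $O(n^{-1/2})$ of the corresponding normal one. This gives (18) for sufficiently large $w$.

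*Case (b).* For a fixed order, $\Psi_i$ is smooth jointly in $\lambda$ and the proportions. Together with $\Psi_i'(0)<0$ and (4), this keeps $\lambda_n$ in a compact subset of $(0,\infty)$. Let $Q_n$ be the law $Q^{\lambda_n}$ of Lemma 3, formed at $p(n)$. It has $E_{Q_n}d=0$, and its masses on the support of $P$ are bounded away from zero.

For large $n$ the labels separate all output values. By (1), the marginal of $\nu_{l+1}$ on $X_{\le l}$ then differs from $\nu_l$ by $O(1/n)$. Together with (8), this gives, uniformly over outcomes,
$$nZ_i=n\langle\nu_k,d\rangle+O(1),\qquad\log L_n=\lambda_nnZ_i+n\gamma_n+O(1).\tag{19}$$
So (17) holds.

Let $X_{\le l}$ have $s_l$ possible values, let $\pi_l$ be its law under $Q_n$, and put $y_l=N_l\nu_l$. We claim that every nonnegative integer vector $y$ with sum $N_l$ satisfies
$$Q_n(y_l=y)\le Cn^{-(s_l-1)/2}e^{-c|y-N_l\pi_l|^2/n}.\tag{20}$$
We also claim that, for each fixed $A$ and all large $n$,
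$$Q_n(y_l=y)\ge c_An^{-(s_l-1)/2}\quad\text{if }|y-N_l\pi_l|\le A\sqrt n.\tag{21}$$
By Stirling's formula, both bounds hold for a multinomial vector with $\Theta(n)$ trials and cell probabilities bounded away from zero. This covers $l=1$.

Assume them for $l$. For fixed $\omega$, the map $t\mapsto\lfloor\omega+rt\rfloor$ sends $\{0,\dots,N_l\}$ monotonically onto $\{0,\dots,N_{l+1}\}$, with fibers of bounded size. Apply it to the cumulative cell sizes. Each value of $M=(M_h)$ then arises from boundedly many values of $y_l$, all within $O(1)$ of $M/r$. If the entries of $M$ are positive, it arises from at least one. Thus $M$ satisfies (20) and (21), with center $N_{l+1}\pi_l$.

Given $M$, the vector $y_{l+1}$ consists of independent multinomial vectors, one for each cell, and it determines $M$. Suppose first that every $M_h$ is at least half of $N_{l+1}\pi_l(h)$. We multiply the bounds for $M$ by the multinomial bounds. The powers of $n$ combine to $n^{-(s_{l+1}-1)/2}$, and the sum of the squared deviations is comparable to $|y-N_{l+1}\pi_{l+1}|^2$. If instead some $M_h$ is smaller, the bound for $M$ is already exponentially small in $n$, and (20) follows after decreasing $c$. This proves both claims.

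Finally, $d$ is not constant, so there are support points $x,x'$ with $\kappa=d(x)-d(x')>0$. Fix the other $s_k-2$ coordinates of $y_k$. Since the total is fixed, exactly one integer value of $y_k(x)$ puts $\langle y_k,d\rangle$ in a given interval $[u,u+\kappa)$. Summing (20) over the other coordinates bounds the probability of this interval by $Cn^{-1/2}$, uniformly in $u$.

Now fix $u$, and restrict the other coordinates to within $\sqrt n$ of their centers. There are $\Theta(n^{(s_k-2)/2})$ choices. Because $\langle\pi_k,d\rangle=0$, each resulting vector is within $O(\sqrt n)$ of $N_k\pi_k$. By (21), the interval has probability at least $c_un^{-1/2}$. Choose $u$ large enough to absorb the $O(1)$ term in (19), and then choose $w$ large. This gives (18). □

## References

Anderson, T.W. 1957. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association* **52** 200–203.

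Asadi, A.R., E. Abbe. 2020. Maximum multiscale entropy and neural network regularization. arXiv:2006.14614.

Bahadur, R.R., R. Ranga Rao. 1960. On deviations of the sample mean. *Annals of Mathematical Statistics* **31** 1015–1027.

Camilli, F., P. Contucci, E. Mingione. 2025. From entropic constraints to reinforced processes: a probabilistic origin of multiscale measures. arXiv:2512.18313.

Chen, C.H., J. Lin, E. Yücesan, S.E. Chick. 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* **10** 251–270.

Degenne, R. 2023. On the existence of a complexity in fixed budget bandit identification. *Proceedings of the Conference on Learning Theory*.

Dembo, A., O. Zeitouni. 1998. *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

Fu, M.C., J.Q. Hu, C.H. Chen, X. Xiong. 2007. Simulation allocation for determining the best design in the presence of correlated sampling. *INFORMS Journal on Computing* **19** 101–111.

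Glynn, P., S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the Winter Simulation Conference* 577–585.

Goldberger, M. 2026. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Görder, B., M. Kolonko. 2019. Ranking and selection: a new sequential Bayesian procedure for use with common random numbers. *ACM Transactions on Modeling and Computer Simulation* **29**. arXiv:1410.6782.

Kaufmann, E., O. Cappé, A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* **17** 1–42.

Li, Z., Y. Wan. 2026. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Madow, W.G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* **20** 333–354.

Neyman, J. 1938. Contribution to the theory of sampling human populations. *Journal of the American Statistical Association* **33** 101–116.

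Pearce, M., M. Poloczek, J. Branke. 2022. Bayesian optimization allowing for common random numbers. *Operations Research* **70** 3457–3472.

Shi, X., Y. Peng, B. Tuffin. 2024. Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.

Xiong, X., S. Juneja, M.C. Fu. Asymptotically optimal simulation allocation under dependent sampling. Manuscript, University of Maryland and Tata Institute of Fundamental Research.
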